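# Spurious Resonances and Sharp Peak-Gain Bounds for Randomized Eigensystem Realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eigensystem Realization Algorithm (ERA) builds a state-space model from the SVD of a Hankel matrix with $s$ block rows. A randomized SVD with $q$ subspace iterations makes this step cheap, and $q\le2$ is customary. We determine how many iterations are needed to control the peak gain ($\mathcal H_\infty$ norm) of the model error. At confidence $1-1/s$, the worst-case ratio of this error to the error of the low-rank approximation is $1+\sqrt{s/(2q+1)}$, up to logarithmic factors. Thus about $s$ iterations are necessary and sufficient. The cause is a spurious resonance that the exact SVD does not produce, and even at confidence $1/2$ it forces about $\sqrt s$ iterations. A safeguard that needs one extra block product reduces the loss, measured against the tail of the singular values, to $s^{1/(4q+2)}$. This exponent is also sharp. No singular value gap is assumed.

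## 1. Introduction

A discrete-time linear system with $m$ inputs and $\ell$ outputs is described by its Markov parameters $h_j\in\mathbb R^{\ell\times m}$, or by its transfer function $G(z)=\sum_{j\ge1}h_jz^{-j}$. We omit the feedthrough term, which every model below copies. Robust control measures a model $\hat G$ by the peak gain of its error,
$$\|G-\hat G\|_\infty=\max_{|z|=1}\|G(z)-\hat G(z)\|_2 .$$
ERA [12] obtains a model of order $r$ from a truncated SVD of the block Hankel matrix $H$ of the $h_j$. If the impulse response has ended within the record, ERA is balanced truncation. Its error is then at most twice the sum of the discarded singular values [1, 6, 7].

Minster, Saibaba, Kar and Chakrabortty [14] made ERA practical for long records by using a randomized SVD. They call the method RandSVD-H, and they report that $q\le2$ subspace iterations are adequate. For low-rank approximation, logarithmically many iterations always suffice [10]. ERA, however, puts the computed vectors inside a resolvent that is nearly singular on the unit circle. We therefore ask: *how many subspace iterations does randomized ERA need before its frequency response can be trusted?*

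**Contributions and Content.** Write $t=2q+1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H$, and let $\hat H$ be the computed rank-$r$ approximation. Section 3 presents a safeguarded form of RandSVD-H. Section 4 bounds the error of the model obtained from an arbitrary subspace, and applies the bound to both algorithms. Section 5 constructs systems that attain the bounds. Table 1 collects the results.

| Method | Worst-case $\Vert G-\hat G\Vert_\infty$ | Iterations to reach $\sigma_{r+1}$ | Theorems |
|---|---|---|---|
| RandSVD-H, confidence $1-1/s$ | $(1+\sqrt{s/t})\,\Vert H-\hat H\Vert_2$, sharp | $s$ | 4.3, 5.1 |
| RandSVD-H, confidence $1/2$ | at least $s^{1/4}t^{-1/2}\,\Vert H-\hat H\Vert_2$ | between $\sqrt s$ and $s$ | 4.3, 5.1 |
| Safeguarded, in expectation | $\big(s\sum_{i>r}\sigma_i^{2t}\big)^{1/(2t)}$, sharp | $O(\log(s\ell))$ | 4.4, 5.2 |

*Table 1. Errors and iteration counts, up to logarithmic factors. The last row also omits the usual oversampling factor.*

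**Comparison to related work.** The analysis in [14] bounds the displacement of the poles by a canonical angle and an eigenvector condition number. Bounds on that angle need a singular value gap [16]. Wang and Anderson [18] bound errors in the system matrices of a randomized Ho–Kalman algorithm. Pelling and Sarradj [15] correct Kung's $\mathcal H_2$ bound for the exact SVD, and use a heuristic error estimator in the randomized case. Zhang and Li [19] extend the balanced truncation bound to approximate Gramians by perturbation theory. To our knowledge, neither a gap-free peak-gain bound nor a lower bound was known for randomized ERA.

The resonances found here resemble the spurious poles of Padé approximation [8]. Rejecting modes by their residuals is familiar from eigensolvers and from dynamic mode decomposition [4], and exponential windows are familiar from modal testing. Our analysis identifies which residual to test and at what tolerance.

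## 2. Background

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, logarithms are natural, and arithmetic is exact. For an orthogonal projector $P$ we write $P^\perp=I-P$.

### 2.1. Eigensystem Realization Algorithm

Let $H=[h_{i+j-1}]_{i,j=1}^s$ and $W=HH^\top$. Given a rank-$r$ approximation $\hat H=\hat U\hat\Sigma\hat V^\top$, let $\Upsilon_f$ and $\Upsilon_l$ be $\hat U$ without its last and its first block row, respectively. ERA returns
$$\hat A=\Upsilon_f^\dagger\Upsilon_l,\qquad \hat B=\hat\Sigma\hat V^\top\begin{bmatrix}I_m\\0\end{bmatrix},\qquad \hat C=\begin{bmatrix}I_\ell&0\end{bmatrix}\hat U, \tag{2.1}$$
with transfer function $\hat G(z)=\hat C(z-\hat A)^{-1}\hat B$. We write $G_r$ for the model obtained from the exact SVD. No stable model of order at most $r$ has peak-gain error below $\sigma_{r+1}$ [7].

### 2.2. Randomized SVD

Fix an oversampling parameter $\rho\ge0$ with $k=r+\rho\le\operatorname{rank}H$. Draw a standard Gaussian matrix $\Omega$ with $k$ columns, and let $Q$ be the orthogonal projector onto the range of $Y=W^qH\Omega$. Compute the SVD $QH=\sum_{i\le k}\hat\sigma_i\hat u_i\hat v_i^\top$, and set $\hat\sigma_{k+1}=0$.

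Let $\hat U_j,\hat\Sigma_j,\hat V_j$ contain the first $j$ triplets, and put $P_j=\hat U_j\hat U_j^\top$. RandSVD-H applies (2.1) to $\hat H=P_rH$. The definitions give
$$\hat\sigma_i\le\sigma_i,\qquad \|P_j^\perp H\|\le\hat\sigma_{j+1}+\|Q^\perp H\|,\qquad P_j^\perp W\hat U_j=Q^\perp W\hat U_j=W\hat U_j-\hat U_j\hat\Sigma_j^2. \tag{2.2}$$

Put $\varepsilon=\|Q^\perp W^{t/2}\|^{1/t}$. By Jensen's inequality, $\|Q^\perp H\|\le\varepsilon$, and $\|Q^\perp W\|\le\varepsilon^2$ if $q\ge1$. For $\rho\ge2$, Theorem 9.1 and the proof of Theorem 10.5 in [10], applied to $W^qH$, give
$$\mathbb E\,\varepsilon^{2t}\le\Big(1+\frac r{\rho-1}\Big)\sum_{i>r}\sigma_i^{2t}. \tag{2.3}$$
We also use the fact [5] that a $k\times k$ standard Gaussian matrix $\Gamma$ satisfies
$$\mathbb P\{\sigma_{\min}(\Gamma)\le x\}\le x\sqrt k. \tag{2.4}$$

## 3. A safeguarded algorithm for Eigensystem Realization

The safeguard has two parts. A weak exponential window keeps the poles away from the unit circle. A residual test then drops triplets that have not converged.

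> **Algorithm 1 (safeguarded randomized ERA).** Input: $h_j$, $r$, $\rho$, and $q\ge1$.
>
> 1. Set $\alpha=(1+1/s)^{1/2}$ and replace each $h_j$ by $\alpha^jh_j$.
> 2. Compute the randomized SVD of the resulting Hankel matrix $H$.
> 3. Let $\omega_j=\|(H\hat V_j-\hat U_j\hat\Sigma_j)\hat\Sigma_j\|$, with $\omega_0=0$. Choose $j\in\{0,\dots,r\}$ to minimize $\mathcal C_j=\max\{\hat\sigma_{j+1},\ s^{1/4}\omega_j^{1/2}\}$.
> 4. Apply (2.1) to the first $j$ triplets, and return $(\hat A/\alpha,\ \hat B/\alpha,\ \hat C)$.

**Computational cost.** Step 3 needs $r$ further products with $H$, and $O(s\ell r^2)$ operations for the Gram matrix of the residuals. Since $\hat\sigma_{j+1}$ decreases and $\omega_j$ increases with $j$, bisection finds the minimizer in $O(r^3\log(r+1))$ operations.

## 4. Error Analysis

### 4.1. Background and assumptions

We use an exact form of the decay hypothesis of [12, 14]. Any finite record satisfies it after padding with zeros.

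**Assumption 1.** We have $s\ge3$, and $h_j=0$ for $j\ge s$.

**The shift realization.** Define $S$ on $\mathbb R^{s\ell}$ by $S(x_1,\dots,x_s)=(x_2,\dots,x_s,0)$. Let $Cx=x_1$, and let $B$ be the first block column of $H$. Then $H=[B,SB,\dots,S^{s-1}B]$ and $G(z)=C(z-S)^{-1}B$. Moreover,
$$S^\top S+C^\top C=I,\qquad SWS^\top+BB^\top=W. \tag{4.1}$$
The last block of every vector in the range of $H$ vanishes. For the exact or the randomized SVD, (2.1) therefore becomes
$$\hat A=\hat U^\top S\hat U,\qquad \hat B=\hat U^\top B,\qquad \hat C=C\hat U. \tag{4.2}$$
We analyze (4.2) for an arbitrary $\hat U$ with orthonormal columns. Put
$$P=\hat U\hat U^\top,\qquad \Delta=\|P^\perp H\|,\qquad \omega=\|P^\perp WP\|.$$

**Stability.** The numerical radius of $S$ is $\cos(\pi/(s+1))$ [9], and that of $PSP$ is no larger. Hence the model is always stable (compare [13]), and
$$\|(z-PSP)^{-1}\|\le(s+1)^2/2\qquad(|z|\ge1). \tag{4.3}$$

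**An energy identity.** Fix $|z|\ge1$ and a unit vector $u\in\mathbb C^m$. Define the two states, the residual and the state error by
$$x=(z-S)^{-1}Bu,\quad \hat x=\hat U(z-\hat A)^{-1}\hat Bu,\quad w=Bu-(z-S)\hat x,\quad e=x-\hat x .$$
Then $Pw=0$, $Se=ze-w$ and $Ce=(G(z)-\hat G(z))u$. Also $x=Hv$, where $v=(z^{-1}u,\dots,z^{-s}u)$ has norm at most $\sqrt s$. Expanding $\|ze-w\|^2=\|e\|^2-\|Ce\|^2$ and using $w^*\hat x=0$ gives
$$\|Ce\|^2+(|z|^2-1)\|e\|^2=2\operatorname{Re}(zw^*x)-\|w\|^2. \tag{4.4}$$

**Lemma 4.1.** *The model (4.2) and its Markov parameters $\hat h_j$ satisfy*
$$\|G-\hat G\|_\infty\le\sqrt s\,\Delta,\qquad \sum_{j\ge1}\|h_j-\hat h_j\|_F^2\le\|P^\perp H\|_F^2 .$$

*Proof.* For $|z|=1$, (4.4) gives $\|Ce\|\le\|P^\perp x\|=\|P^\perp Hv\|$. This proves the first bound. For the second, square this inequality, sum over an orthonormal basis of inputs $u$, and average over the circle. ∎

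For exact singular vectors, inequalities of the second kind are known for weighted automata [2, 11]. The lemma shows that a good low-rank approximation always gives a good impulse response. The failures in Section 5 are therefore invisible in that measure.

### 4.2. Main result

**Theorem 4.2.** *Let Assumption 1 hold. Take $T=s$ if $|z|=1$, and $T=\sqrt s$ if $|z|^2=1+1/s$. In both cases the model (4.2) satisfies*
$$\|G(z)-\hat G(z)\|\le\big(8\Delta+27\sqrt{T\omega}\,\big)\log s .$$

The quantity $\omega$ vanishes for exact singular vectors. The second term is thus the price of an inexact SVD.

*Proof.* Put $\tau^2=2\Delta^2+24T\omega$. By (4.4) we may assume $\tau>0$. We must bound $w^*x$. We first bound $w^*(W+\lambda)^{-1}x$ for all $\lambda\ge\tau^2$, and then combine these bounds.

**1. A family of nonnegative forms.** Let $F=(W+\lambda)^{-1}$ and $\|y\|_\lambda^2=y^*Fy$. By (4.1) and $SS^\top\preceq I$, the matrix $F^{1/2}[SF^{-1/2},\,B]$ is a contraction. That is,
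$$\|Sy+Bu'\|_\lambda^2\le\|y\|_\lambda^2+\|u'\|^2\quad\text{for all }y,u'. \tag{4.5}$$
For $\lambda=0$, this is the dissipation inequality used in time-domain analyses of balanced truncation [17]. Consider the Hermitian form $\mathcal D$ with quadratic form
$$(y,u')\mapsto|z|^2\|y\|_\lambda^2+\|u'\|^2-\|Sy+Bu'\|_\lambda^2\ \ge\ (|z|^2-1)\|y\|_\lambda^2 .$$
We have $Sx+Bu=zx$ and $S\hat x+Bu=z\hat x+w$. Hence the quadratic form equals $1$ at $(x,u)$, and at $(\hat x,u)$ it equals
$$d=1-\|w\|_\lambda^2-2\operatorname{Re}(zw^*F\hat x).$$
The value of $\mathcal D$ on this pair of vectors is $1-zw^*Fx$. By the Cauchy–Schwarz inequality,
$$|zw^*Fx|\le1+\sqrt d. \tag{4.6}$$

**2. Bounding $d$.** Let $W_0=PWP+P^\perp WP^\perp+\lambda I$. Then $W+\lambda=W_0^{1/2}(I+E)W_0^{1/2}$, where
$$\|E\|\le\eta:=\omega/\lambda\le1/(24T).$$
The vectors $W_0^{-1/2}w$ and $W_0^{-1/2}\hat x$ are orthogonal. Therefore
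$$|w^*F\hat x|\le\frac{\eta(1+\eta)}{1-\eta}\|w\|_\lambda\|\hat x\|_\lambda\le2\eta\|w\|_\lambda\|\hat x\|_\lambda .$$
With $a=\|w\|_\lambda$ and $b=\|\hat x\|_\lambda/T$, it follows that $d+a^2\le1+ab/4$.

Suppose first that $T=s$. We have $\|x\|_\lambda\le\|v\|\le\sqrt s$. Also $e=\sum_{j<s}z^{-j-1}S^jw$, so (4.5) gives $\|e\|_\lambda\le sa$. Thus $b\le1+a$, and $d\le1+a/4-3a^2/4\le2$.

If $T=\sqrt s$, then $b^2\le d$ by Step 1. Since $ab/4\le a^2+b^2/64$, we again get $d\le2$. In both cases (4.6) yields
$$|zw^*(W+\lambda)^{-1}x|\le3\qquad(\lambda\ge\tau^2). \tag{4.7}$$

**3. Combining the resolvents.** Put $\Lambda=2\tau^2\log^2s$, and let
$$\psi(\nu)=(1+\sqrt{\Lambda/\nu}\,)e^{-\sqrt{\Lambda/\nu}}\in[0,1].$$
For $\kappa>0$ we have the classical integrals
$$\int_0^\infty\frac{\sin y\,dy}{y(y^2+\kappa^2)}=\frac{\pi(1-e^{-\kappa})}{2\kappa^2},\qquad \int_0^\infty\frac{\cos y\,dy}{y^2+\kappa^2}=\frac{\pi e^{-\kappa}}{2\kappa}.$$
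Taking $\kappa^2=\Lambda/\nu$ gives
$$1-\psi(\nu)=\frac{2\Lambda}\pi\int_0^\infty\frac{\sin y-y\cos y}{y^3}\cdot\frac{dy}{\nu+\Lambda/y^2}.$$
Since $|\sin y-y\cos y|\le\min\{y^3/3,\,1+y\}$, the first factor of the integrand has $L^1$ norm below $1.3<\pi/2$. With $\Psi=\psi(W+\tau^2)$, (4.7) therefore gives
$$|zw^*(I-\Psi)x|\le3\Lambda. \tag{4.8}$$

**4. The remainder.** Split $\Psi x=\Psi Hv$ according to whether the eigenvalue of $W$ exceeds $\tau^2$. On the lower part, $\Psi$ has norm at most $(1+\log s)/s\le2s^{-1/2}$. This part contributes at most $2\tau$ to $\|P^\perp\Psi x\|$.

Let $U_>,\Sigma_>$ contain the left singular vectors and singular values of the upper part, and put $X=P^\perp U_>\Sigma_>$. From $WU_>=U_>\Sigma_>^2$ we get
$$X=(P^\perp WP^\perp)X\Sigma_>^{-2}+(P^\perp WP)U_>\Sigma_>^{-1}.$$
As $\|P^\perp WP^\perp\|=\Delta^2\le\tau^2/2$, this gives $\|X\|\le2\omega/\tau$. The upper part contributes at most $2\sqrt s\,\omega/\tau\le\tau$. Hence $\|P^\perp\Psi x\|\le3\tau$.

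**5. Conclusion.** By (4.4) and (4.8),
$$\|Ce\|^2\le6\Lambda+6|z|\tau\|w\|-\|w\|^2\le12\tau^2\log^2s+18\tau^2\le30\tau^2\log^2s .$$
The theorem follows because $\sqrt{60}<8$ and $\sqrt{720}<27$. ∎

### 4.3. Accuracy of RandSVD-H

Without a gap the computed singular vectors need not be accurate, but $\omega$ still decays roughly like $1/t$.

**Theorem 4.3.** *Let Assumption 1 hold, and let $0<\beta\le1/2$. There is an absolute constant $c$ such that, with probability at least $1-\beta$, RandSVD-H satisfies*
$$\|G-\hat G\|_\infty\le c\log s\,\Big(1+\sqrt{\frac{s\log(s\ell t/\beta)}t}\,\Big)\|H-\hat H\|$$
*and $\|H-\hat H\|\le\big(1+(s\ell/\beta)^{c/t}\big)\sigma_{r+1}$.*

*Proof.* Let $H=U\Sigma V^\top$ be a compact SVD. Then $Y=U\Sigma^t\Gamma$, where $\Gamma=V^\top\Omega$ is Gaussian. Partition $U$, $\Sigma$ and $\Gamma$ after index $k$, and put $\chi=\|\Gamma\|\|\Gamma_1^{-1}\|$. By (2.4) and Markov's inequality, $2\chi\le(s\ell/\beta)^c$ with probability at least $1-\beta$.

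Let $\nu=\sigma_{k+1}^2$. If $\nu=0$, the computed SVD is exact and Theorem 4.2 applies with $\omega=0$. Assume $\nu>0$, and let $\Pi_\lambda$ be the spectral projector of $W$ for $[0,\lambda]$. Then
$$\|Q^\perp W^{t/2}\|\le2\chi\nu^{t/2},\qquad \|\Pi_\lambda Q\|\le\chi(\lambda/\nu)^{t/2}. \tag{4.9}$$
The first inequality follows from $Q^\perp U_1\Sigma_1^t=-Q^\perp U_2\Sigma_2^t\Gamma_2\Gamma_1^{-1}$. The second follows from $\|Ya\|\ge\nu^{t/2}\|a\|/\|\Gamma_1^{-1}\|$ and $\|\Pi_\lambda Ya\|\le\lambda^{t/2}\|\Gamma\|\|a\|$. The first inequality and (2.2) give the stated bound on $\Delta=\|H-\hat H\|$.

Put $\delta=4\log(2\chi t)/t$. If $\delta>1$, Lemma 4.1 bounds the error by $\sqrt{s\delta}\,\Delta$, which suffices.

If $\delta\le1$, write $Q^\perp WQ=Q^\perp(W-\nu)Q$ and split the spectrum of $W$ at $(1\pm\delta)\nu$. By (4.9), the lower, middle and upper parts contribute at most
$$\nu\chi(1-\delta)^{t/2}\le\nu/t,\qquad \delta\nu,\qquad 2\chi\nu(1+\delta)^{1-t/2}\le2\nu/t .$$
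By (2.2), $\omega\le\|Q^\perp WQ\|\le2\delta\nu\le2\delta\Delta^2$. Now apply Theorem 4.2 with $T=s$. ∎

### 4.4. Accuracy of the safeguarded algorithm

**Theorem 4.4.** *Let Assumption 1 hold, and let $q\ge1$ and $\rho\ge2$. Algorithm 1 returns a stable model of order at most $r$ with*
$$\mathbb E\|G-\hat G\|_\infty\le310\log s\,\Big[s\Big(1+\frac r{\rho-1}\Big)\sum_{i>r}\sigma_i^{4q+2}\Big]^{1/(4q+2)} .$$
*In particular, the expected error is $O(\sigma_{r+1}\log s)$ once $4q+2\ge\log(s^2\ell(r+1))$.*

*Proof.* The window multiplies $H$ on both sides by diagonal matrices. It changes each singular value by a factor between $1$ and $\alpha^{2s}<2.72$. The error of the returned model on $|z|=1$ equals the error of the windowed model on $|z|=\alpha$. From now on, all quantities refer to the windowed data.

By (2.2) and Theorem 4.2 with $T=\sqrt s$, the error is at most
$$\big(8\varepsilon+35\min_j\mathcal C_j\big)\log s .$$
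Put $\tau=2s^{1/(2t)}\varepsilon$. We claim that $\min_j\mathcal C_j\le\max\{\sigma_{r+1},\tau\}$.

If $\varepsilon=0$, take $j=r$. Otherwise let $j$ be the number of indices $i\le r$ with $\hat\sigma_i\ge\tau$. Then $\hat\sigma_{j+1}\le\max\{\sigma_{r+1},\tau\}$. It remains to bound $\omega_j=\|X\|$, where
$$X=Q^\perp W\hat U_j=W\hat U_j-\hat U_j\hat\Sigma_j^2 .$$
Let $\Pi$ be the spectral projector of $W$ for $[0,\tau^2/4]$. The identity $\Pi\hat U_j=(W\Pi\hat U_j-\Pi X)\hat\Sigma_j^{-2}$ gives $\|\Pi\hat U_j\|\le4\|X\|/(3\tau^2)$. Therefore
$$\|X\|\le\|Q^\perp W\Pi^\perp\|+\|Q^\perp W\|\|\Pi\hat U_j\|\le\varepsilon^t(\tau/2)^{2-t}+\tfrac13\|X\| .$$
Thus $\omega_j\le\frac38\tau^2s^{-1/2}$, which proves the claim.

The error is consequently at most $(35\sigma_{r+1}+78s^{1/(2t)}\varepsilon)\log s$. Take expectations using (2.3) and Jensen's inequality, and undo the window. ∎

For $q=0$, Lemma 4.1 and (2.3) already give the corresponding factor $s^{1/2}$ without a safeguard.

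## 5. Lower Bounds

We use two test systems. The first shows that Theorem 4.3 is sharp, and the second that Theorem 4.4 is sharp.

**Theorem 5.1.** *Fix $\rho\ge0$, and let $s$ be sufficiently large. For every $q\le s$ and $\beta\in[1/s,1/2]$ there are data satisfying Assumption 1, with $\ell=\rho+2$ and $m=\rho+3$, and an order $r\le12\sqrt{\beta s}$, such that*
$$\|G\|_\infty\le3,\qquad \|H\|\le2,\qquad \|G-G_r\|_\infty\le1,$$
*while with probability at least $\beta$ the RandSVD-H model satisfies*
$$\|G-\hat G\|_\infty\ge\frac{(s/\beta)^{1/4}}{\sqrt t\,\log^2s}.$$

Since $\|H-\hat H\|\le\|H\|$, the case $\beta=1/s$ matches Theorem 4.3 up to logarithmic factors. For $\beta=1/2$, the proof gives a probability that tends to one.

**Theorem 5.2.** *Fix $\rho\ge0$, and let $s$ be sufficiently large. For every $q\le s$ there are data satisfying Assumption 1, with $r=1$, such that with probability at least $3/4$ the models of all orders $j\le r$ obtained from the randomized SVD satisfy*
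$$\|G-\hat G\|_\infty\ge c_\rho\Big(\frac s{\log s}\sum_{i>r}\sigma_i^{4q+2}\Big)^{1/(4q+2)} .$$
*Here $c_\rho>0$ depends only on $\rho$. Such data exist both with and without the window of Algorithm 1.*

### 5.1. Reduction to a random hyperplane

The following construction makes the effect of oversampling and truncation explicit. Let $(A,B_1,C_1)$ be a stable system of order $r$ with $A^\top A+C_1^\top C_1=I$ and controllability Gramian $W_1$. Append $\rho+1$ decoupled channels, each with transfer function $\sigma/z$, where $0<\sigma<1$. Let $h_j^\circ$ be the Markov parameters of the result. The data are $h_j=h_j^\circ$ for $j<s$, and $h_j=0$ otherwise.

**Lemma 5.3.** *There is an absolute constant $K$ with the following property. Fix $\rho$, let $s$ be large, and suppose that $q,r\le s$ and*
$$(\sigma^2+s^{-2})I\preceq W_1\preceq(1+1/t)I,\qquad \sigma^t\ge1/s,\qquad \sum_{j\ge s}j\|h_j^\circ\|_F\le s^{-K}.$$
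*Then $\|G-G_r\|_\infty\le\sigma+s^{-2}$. Moreover, with probability at least $1-s^{-2}$, the block of $G-\hat G$ in the original channels is within $s^{-2}$ of*
$$\mathcal E(z)=\frac{C_1(z-A)^{-1}f\;f^\top(z-A)^{-1}B_1}{f^\top(z-A)^{-1}f+\|f'\|^2/z} \tag{5.1}$$
*for all $|z|\ge1$. Here $f=W_1^{-t/2}g$ and $f'=\sigma^{-t}g'$, where $g\in\mathbb R^r$ and $g'\in\mathbb R^{\rho+1}$ are independent standard Gaussian vectors.*

*Proof.* **1. The infinite record.** First run the algorithm on the infinite Hankel matrix $H^\circ$ of the $h_j^\circ$, using (4.2). The observability operator is an isometry. It identifies the range of $H^\circ$ with $\mathbb R^r\oplus\mathbb R^{\rho+1}$, the shift with $A\oplus0$, and $W^\circ=H^\circ H^{\circ\top}$ with $W_1\oplus\sigma^2I$.

The sketch is $Y^\circ=(W^\circ)^{t/2}\Gamma$, with $\Gamma$ Gaussian of size $(k+1)\times k$. The normal to the range of $\Gamma$ has a uniformly distributed direction, so we may take it to be $(g,g')$. The range of $Y^\circ$ is then the hyperplane orthogonal to $(f,f')$.

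This hyperplane is the orthogonal sum of $0\oplus(f')^\perp$ and
$$\mathcal V=(\mathbb R^r\oplus\mathbb Rf')\cap(f,f')^\perp .$$
The first summand has dimension $\rho$, and $W^\circ$ acts on it as $\sigma^2I$. A unit vector $(y,y')\in\mathcal V$ satisfies $\|y'\|\|f'\|\le\|y\|\|f\|$. Its Rayleigh quotient for $W^\circ$ is therefore at least
$$\sigma^2+s^{-2}\frac{\|f'\|^2}{\|f\|^2+\|f'\|^2}\ \ge\ \sigma^2+s^{-2}\frac{\|g'\|^2}{\|g\|^2+\|g'\|^2}. \tag{5.2}$$
Hence the $r$ retained vectors span $\mathcal V$.

For an input in the original channels, the residual $w$ of Section 4.1 lies in the complex span of $\mathbb R^r\oplus\mathbb Rf'$ and is orthogonal to $\mathcal V$. It is thus a multiple of $(f,f')$. The condition $(f,f')^\top\hat x=0$ determines the multiple, and the output error is (5.1). The exact SVD retains $\mathbb R^r\oplus0$, and its error is $\sigma$.

**2. Truncating the record.** Pad $H$ with zeros, and use the same Gaussian entries for $H$ and $H^\circ$. We have $\|H-H^\circ\|_F\le s^{-K}$, and both $\|H\|^t$ and $\|H^\circ\|^t$ are bounded.

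Apply Markov's inequality to $\|Y-Y^\circ\|_F^2$, and (2.4) to a square block of $\Gamma$. For an absolute constant $c$ independent of $K$, the following hold with probability at least $1-s^{-2}$:

- $\|Y-Y^\circ\|\le s^{c-K}$;
- $\sigma_{\min}(Y^\circ)\ge s^{-c}$;
- the last term of (5.2) is at least $s^{-c}$.

The projectors onto the two sketches then differ by $s^{O(1)-K}$. By the $\sin\Theta$ theorem [3], a Hermitian perturbation of size $\eta$ moves a leading spectral projector by $O(\eta/\text{gap})$. So the projectors onto the retained vectors also differ by $s^{O(1)-K}$. The same holds for the exact SVD, where the gap is at least $s^{-2}$.

Finally, $\hat G(z)=C(z-PSP)^{-1}PB$. By (4.3) and a Neumann series, the transfer functions differ by $s^{O(1)-K}$ on $|z|\ge1$. Choose $K$ large enough. ∎

### 5.2. A comb filter

In exact ERA, a state that is hard to observe is also hard to excite. Mixing singular vectors destroys this balance. The damping of a mode is roughly quadratic in its output coupling, while its residue is linear in that coupling. A mode that is accidentally almost unobservable can therefore produce a tall peak. A comb filter offers many independent chances for this accident.

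*Proof of Theorem 5.1.* **1. The system.** Let $K_1$ be a large absolute constant, and put
$$L=\log s,\quad n=3\lceil\sqrt{\beta s}\,\rceil,\quad \kappa^2=K_1nL/s,\quad a=\sqrt{1-\kappa^2},\quad \gamma=1/(2t).$$
Then $n\le6\sqrt{\beta s}$, and $\kappa L^2\to0$ as $s\to\infty$. Define
$$A_0=\begin{bmatrix}a&\kappa^2\\0&a\end{bmatrix},\qquad B_0=\kappa\begin{bmatrix}-a&\sqrt\gamma\\1&0\end{bmatrix},\qquad C_0=\kappa\begin{bmatrix}1&-a\end{bmatrix}.$$
On $(\mathbb R^2)^n$, so that $r=2n$, let
$$A(x_0,\dots,x_{n-1})=(x_1,\dots,x_{n-1},A_0x_0),\qquad B_1u=(0,\dots,0,B_0u),\qquad C_1x=C_0x_0 .$$
Direct multiplication gives $A^\top A+C_1^\top C_1=I$ and $W_1=I_n\otimes\operatorname{diag}(1+\gamma,1)$. The transfer function is $\big(b^2-a^2,\ \sqrt\gamma\,(b+a)\big)$, where $b=(1-az^n)/(z^n-a)$. Since $|b|=1$ on the unit circle, its peak gain is at most $\sqrt6$.

Take $\sigma^2=1-\gamma$. As $A^n=I_n\otimes A_0$, we have $\|h_j^\circ\|_F=O(j\,s^{-K_1j/(2s)})$ for $j\ge s$. Thus Lemma 5.3 applies, and the three deterministic claims of the theorem follow.

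**2. A formula for the error.** Let $|z|=1$ and $\zeta=1/z$. Write $f=(f_0,\dots,f_{n-1})$, and define
$$p=\begin{bmatrix}p_1\\p_2\end{bmatrix}=\sum_{j<n}\zeta^jf_j,\qquad \theta=\frac{\zeta^n-a}{1-a\zeta^n},$$
$$R=(I-\zeta^nA_0)^{-1}=\frac{1+a\theta}{\kappa^2}\begin{bmatrix}1&\theta+a\\0&1\end{bmatrix}.$$
Substitution shows that $y=(I-\zeta A)^{-1}f$ has blocks $y_i=\zeta^{-i}\big(Rp-\sum_{j<i}\zeta^jf_j\big)$. The same formula applies with a column of $B_1$ in place of $f$. The entry of (5.1) for the second input therefore satisfies
$$|\mathcal E_2|=\frac{\sqrt\gamma\,|1+a\theta|^2\,|p_1|\,|p_1+\theta p_2|}{\kappa^2|M|},\qquad M=f^\top y+\|f'\|^2 . \tag{5.3}$$
Here $f^\top y=\kappa^{-2}\Phi-N$, with
$$\Phi=(1+a\theta)\big(|p_1|^2+|p_2|^2+(\theta+a)\bar p_1p_2\big),\qquad N=\sum_{j<i}\zeta^{j-i}f_i^\top f_j .$$
Expanding $\|y-f\|^2=\|Ay\|^2=\|y\|^2-|C_1y|^2$ gives
$$2\operatorname{Re}M=\|f\|^2+2\|f'\|^2+\kappa^{-2}|1+a\theta|^2|p_1+\theta p_2|^2 . \tag{5.4}$$
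We look for a frequency at which $\operatorname{Im}M=0$ and $|p_1+\theta p_2|$ is comparable to $\kappa|p_1|$.

**3. Two events.** Apply Gaussian tail bounds at $O(n)$ equally spaced points, together with Bernstein's inequality $\max\|p'\|\le n\max\|p\|$ on the circle. With probability at least $1-s^{-2}$,
$$\max_{|\zeta|=1}\|p\|^2=O(nL),\qquad \|f\|^2+\|f'\|^2=O(nL). \tag{5.5}$$
The function $N$ is the negative-frequency part of $\|p\|^2$. It is the convolution of $\|p\|^2$ with a Dirichlet kernel, whose $L^1$ norm is $O(\log n)$. So (5.5) implies $\max|N|=O(nL^2)$.

Consider the roots of unity $\zeta_0=e^{2\pi ij/n}$ with $1\le j<n/2$. There are at least $n/3$ of them. The values of $p_1$ and $p_2$ at these points are independent circular complex Gaussians, with variances $n(1+\gamma)^{-t}\ge n/2$ and $n$. Call $\zeta_0$ *resonant* if
$$\sqrt n\le|p_1(\zeta_0)|\le2\sqrt n,\qquad p_2(\zeta_0)=-(1+\xi)\,p_1(\zeta_0),$$
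for some $\xi$ with $\kappa\le\operatorname{Re}\xi\le2\kappa$ and $|\operatorname{Im}\xi|\le\kappa$.

Given such a $p_1$, the admissible values of $p_2$ fill a region of area at least $2n\kappa^2$ in the disk of radius $3\sqrt n$. Each point is therefore resonant with probability at least $c_0\kappa^2$, for an absolute $c_0>0$. Some point is resonant with probability at least
$$1-e^{-c_0\kappa^2n/3}\ge1-e^{-3c_0K_1\beta L}\ge\tfrac32\beta .$$
With probability at least $\beta$, this event, (5.5) and the conclusion of Lemma 5.3 all hold.

**4. Locating the peak.** Let $\zeta_0$ be resonant. At $\zeta_0$ we have $\theta=1$. Parametrize an arc around $\zeta_0$ by $\theta=e^{i\phi}$, $|\phi|\le4\kappa$.

Since $|d\zeta^n/d\phi|=\kappa^2/|1+a\theta|^2\le\kappa^2$, the arc has length at most $8\kappa^3/n$. By Bernstein's inequality, $p$ varies on it by $O(\kappa^3\sqrt{nL})=O(\kappa^2\sqrt n)$. Using $a=1-O(\kappa^2)$, we obtain
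$$p_1+\theta p_2=-p_1\big(\xi+i\phi+O(\kappa^2)\big),\qquad \operatorname{Im}\Phi=-|p_1|^2\big(2\phi+4\operatorname{Im}\xi+O(\kappa^2)\big).$$
At $\phi=\pm4\kappa$, the numbers $\kappa^{-2}\operatorname{Im}\Phi$ have opposite signs and modulus at least $n/\kappa$. This exceeds $\max|N|$. Hence $\operatorname{Im}M$ vanishes somewhere on the arc.

Everywhere on the arc, $\kappa|p_1|/2\le|p_1+\theta p_2|\le6\kappa|p_1|$. At the zero of $\operatorname{Im}M$, (5.4) and (5.5) give $|M|=O(nL)$. By (5.3), for absolute constants $c_1,c_2>0$,
$$|\mathcal E_2|\ge\frac{c_1\sqrt\gamma}{\kappa L}\ge\frac{c_2\,(s/\beta)^{1/4}}{\sqrt t\,L^{3/2}} .$$
For large $s$ this exceeds the stated bound by more than $s^{-2}$. ∎

### 5.3. A slow mode

The second failure is excess damping. A slow mode that is contaminated by fast ones at an angle $\vartheta$ gains damping of order $\vartheta^2$. An angle of about $s^{-1/2}$ is enough to spoil it.

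*Proof of Theorem 5.2.* Let $\delta=K_1(\log s)/s$, with $K_1$ a large absolute constant. Take
$$A=a=1-\delta,\qquad B_1=C_1=\sqrt{1-a^2},\qquad \sigma^{2t}=100(\rho+1)\delta .$$
Then $W_1=1$. For large $s$ we have $\sigma^{2t}\le1/2$, so $1-\sigma^2\ge1/(2t)$ and Lemma 5.3 applies. For real $z\in[1,1+\delta]$, formula (5.1) becomes
$$\mathcal E(z)=\frac{1-a^2}{z-a}\Big(1+\frac{(z-a)\|g'\|^2}{z\,\sigma^{2t}g^2}\Big)^{-1}\ge\frac12\Big(1+\frac{\|g'\|^2}{50(\rho+1)g^2}\Big)^{-1}.$$
The density of $|g|$ is at most $\sqrt{2/\pi}$, so the last fraction exceeds $1$ with probability less than $0.12$. With probability at least $3/4$, the model of order one thus has error at least $1/5$ on this interval. So does the zero model. By the maximum principle, both peak-gain errors are at least $1/5$.

On the other hand, $\|H-H^\circ\|_F\le s^{-K}$ gives
$$\Big(\sum_{i>1}\sigma_i^{2t}\Big)^{1/(2t)}\le2\big(100(\rho+1)^2\delta\big)^{1/(2t)} .$$
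This proves the claim without the window.

With the window, use the data $\alpha^{-j}h_j$. Their Hankel singular values are no larger, and windowing restores the example above. The error of the returned model at $z=1$ is the error just computed at $z=\alpha\le1+\delta$. ∎

## 6. Conclusions and Future work

An accurate low-rank approximation guarantees an accurate impulse response, but the frequency response also depends on the residuals of the retained singular vectors. RandSVD-H retains unconverged vectors, and in the worst case it needs about $s$ iterations to suppress the resulting resonances. Algorithm 1 discards those vectors and needs only logarithmically many.

These are worst-case statements. The comb filter has a cluster of singular values at the truncation index, so it does not conflict with the good performance reported in [14]. We have not tested Algorithm 1 numerically, and we have not optimized the constants.

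Three questions remain open. At a fixed confidence level, the exponent of $s$ for RandSVD-H is located only between $1/4$ and $1/2$. Our examples use $\rho+2$ outputs, and we do not know the corresponding rates for systems with one input and one output. Finally, the upper bounds rely on Assumption 1, and unpadded records require a separate analysis of the least-squares step.
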